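# Near-Optimal Memory Capacity of Bias-Only Networks Over Frozen Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bias learning, the weights of a neural network are drawn at random and frozen, and only the biases are trained. Williams et al. proved that such networks are universal approximators, but left open how their width must scale. We answer this question for memorization. For *any* $N$ distinct points, in any dimension and with no separation assumption, $O(N\log\log N)$ step units suffice to realize all $2^N$ labelings through the biases alone. On some point sets, even a fully trained network needs $N-1$ units. For ReLU networks with $L$ outputs and data of aspect ratio $\rho$, width $O(NL\cdot\min\{\log N,\log\log(NL\rho)\})$ suffices to interpolate all real labels up to a positive scale factor. This is within the displayed logarithmic factor of the dimension count $NL$. The proofs combine the landmark idea from the theory of threshold dynamical systems with a fixed-point argument.

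## 1 Introduction

Training only the biases of a network is a standard way to fine-tune large models [5]. It is also a model of neural circuits that change their behavior without changing their synapses [16]. The least favorable version of this setting gives the learner no pretraining: all weights are random, and each hidden unit has one adjustable threshold.

Williams et al. [16] showed that this suffices for universal approximation. Their proof waits for a suitable subnetwork to appear by chance and switches off all other units. They note that this greatly overestimates the width, and they list the true scaling as an open direction. They also leave the step activation to future work. We study both questions through the classical finite-sample measure of expressive power, **the memory capacity**.

**Problem description.** We are given $N$ distinct points and a one-hidden-layer network whose input *and output* weights are random and frozen. We ask: $(i)$ *How wide must the network be for its biases to realize every labeling?* $(ii)$ *Must this width depend on the geometry of the points?*

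**Challenges.** Our starting point is an idea of Qiu et al. [14], who study dynamical systems with known wiring and unknown thresholds. They call a vertex a *landmark* for an example if no other example gives that vertex the same score. Moving the threshold across this score changes the response to that example and to no other. In their setting each vertex is a separate output, so private landmarks give shattering directly.

In a neural network, the units are added together with weights that the learner cannot choose. Bringing a threshold to its landmark also activates the unit on every example with a higher score. These side effects can be far larger than the labels, and each unit orders the examples differently. We show that the side effects can be made to cancel.

**Contributions.**

- **Step networks.** $(i)$ Width $O(N\log\log N)$ suffices for every set of $N$ distinct points. $(ii)$ The input weights may be adversarial, provided they create no ties. Only the signs of the output weights need to be random. $(iii)$ The bound is within $O(\log\log N)$ of the worst-case width of a fully trained network.
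- **ReLU networks.** $(i)$ With $L$ outputs, width $O(NL\cdot\min\{\log N,\log\log(NL\rho)\})$ suffices for the attainable labels to contain a ball around the origin. $(ii)$ Width $NL$ is necessary for this on every data set.
- **A covering theorem.** Both results follow from a general theorem: a sum of slightly more than $p$ randomly signed polygonal paths that span $\mathbb R^p$ contains a large ball. No convex hull is taken.

A gap of $\log\log N$ remains for step units, and a gap of at most $\log N$ for ReLU units. The results show that suitable biases exist. They do not give an efficient training algorithm.

**Related work.** Memorization with trained weights goes back to Baum [4]; see also [7, 17]. These constructions use a number of trained parameters roughly linear in $N$, and they rely on choosing the output weights. Results on training only normalization layers [11] use multiplicative parameters as well as biases. The separation capacity of random layers is studied in [10], with bounds that depend on the geometry of the data. Chaudhari and Moura [8] analyze the kernel and the dynamics of bias-only training.

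The closest works are [16] and Malach et al. [13]. The latter compare pruning the units of a random network with training a random feature model. As [16] observes, biases can simulate pruning, so this gives width bounds for bias learning. Those bounds depend on the conditioning of the data, and Proposition 4.5 shows that any argument based on pruning with frozen random biases must do so. To our knowledge, no near-linear bound valid for all data sets was known.

The landmark and contested notions come from [14]. Solving a continuous problem topologically and then rounding is familiar from necklace splitting [1]. We also use extension over skeleta [6], determinant maximization as in barycentric spanners [2], determinant doubling as in online row sampling [9], and PAC-Bayesian analysis with Gaussian posteriors [12].

## 2 Preliminaries

Throughout, $C$ denotes a sufficiently large absolute constant, which may differ between statements, and $\delta\in(0,1)$.

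### 2.1 Bias-Only Networks

A network of width $n$ with $L$ outputs computes
$$f_b(x)=\sum_{j=1}^n a_j\,\varphi(\langle w_j,x\rangle-b_j),\qquad w_j\in\mathbb R^d,\quad a_j\in\mathbb R^L .$$
Only $b\in\mathbb R^n$ is trained. The activation is either the **step** function $\varphi(z)=\mathbf 1[z\ge0]$ or the **ReLU** $\varphi(z)=\max\{z,0\}$.

**Random weights.** A random vector $\xi$ is **regular** if $\xi$ and $-\xi$ have the same law and, for every unit vector $\theta$ and every $r\ge0$,
$$\mathbb E\langle \xi,\theta\rangle^2\le1,\qquad \Pr[\,|\langle \xi,\theta\rangle|\le r\,]\le2r .$$
A standard Gaussian vector is regular. So is a uniform vector in $[-1,1]^d$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ [3]. Up to scaling, the latter is the law used in [16], and scaling the weights only rescales the attainable outputs.

The network has **regular weights** if the $w_j$ are i.i.d. regular, the $a_j$ are i.i.d. regular, and the two families are independent.

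### 2.2 The Memorization Setting

Fix a set $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ of $N\ge3$ distinct examples. Let $\Delta$ be their minimum distance and $\rho=\operatorname{diam}(X)/\Delta$ their **aspect ratio**. For $L=1$, the network **shatters** $X$ if for every $y\in\{\pm1\}^N$ there is a $b$ with $y_if_b(x_i)>0$ for all $i$.

The **score** of $x_i$ at unit $j$ is $s_{ji}=\langle w_j,x_i\rangle$. A unit whose bias exceeds all its scores is **switched off** and contributes nothing on $X$.

**Definition 2.1 (Landmarks, after [14]).** Unit $j$ is a **landmark** for $x_i$ if $s_{ji}\ne s_{ji'}$ for all $i'\neq i$. It is a **$g$-landmark** for $x_i$ if $|s_{ji}-s_{ji'}|\ge g$ for all $i'\ne i$.

## 3 Covering Properties of Signed Tracks

As its bias decreases, a unit traces a path in the space of responses. In this section we study sums of such paths. **Full proofs are in Appendix A.**

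**Definition 3.1 (Tracks).** A **track** with $T$ segments is a continuous map $\gamma:[0,T]\to\mathbb R^p$ that has $\gamma(0)=0$ and is affine between consecutive integers. Let $\mathbb S=\{u\in\mathbb R^p:\|u\|_\infty=1\}$. Tracks $\gamma_1,\dots,\gamma_n$ are **spanning** if, for every $u\in\mathbb S$, at least $n/2$ of them satisfy $\max_t|\langle u,\gamma_j(t)\rangle|\ge3$.

**Definition 3.2 (Favorable Tracks).** A track $\eta$ is **favorable** for $u\in\mathbb S$ if there is a $t$ such that $\langle u,\eta(t)\rangle\ge1$ and $\langle u,\eta(s)\rangle\ge-3$ for all $s\le t$.

### 3.1 A Deterministic Condition for Covering

**Lemma 3.3.** *Suppose that, for every $u\in\mathbb S$, at least $m$ of the tracks $\eta_1,\dots,\eta_n$ are favorable for $u$. Then every $y\in\mathbb R^p$ with $\|y\|_1\le m-6p$ equals $\sum_j\eta_j(t_j)$ for some $t\in[0,T]^n$.*

**Proof sketch.** We choose the positions $t_j$ continuously in $u$, so that the sum points far in direction $u$. The choice is extended over a fine triangulation of $\mathbb S$, one dimension at a time. By moving only one track at a time, each extension loses only a constant. Brouwer's theorem then gives an exact solution. ∎

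### 3.2 The Effect of Random Signs

**The key lemma.** For a fixed $u$, a track that moves far from zero is favorable under at least one of its two signs. The difficulty is to handle all $u$ at once.

**Lemma 3.4.** *Let $\gamma_1,\dots,\gamma_n$ be spanning tracks in $\mathbb R^p$ with $T$ segments, and suppose that $\|\gamma_j(t)\|_1\le R$ for all $j,t$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. If*
$$n\ \ge\ C\big(p\cdot\min\{\ln(2T),\ \ln\ln(RT)\}+\ln(1/\delta)\big),\tag{1}$$
*then with probability at least $1-\delta$, for every $u\in\mathbb S$ at least $n/8$ of the tracks $\sigma_j\gamma_j$ are favorable for $u$.*

**Proof sketch.** The first bound follows by counting cells of a hyperplane arrangement. For the second, we blur $u$ by a Gaussian that barely changes the relevant initial part of each track. The shape of this Gaussian is governed by $2p$ tracks, and it can be described approximately by one small integer for each of them. A change of measure then replaces the union bound. ∎

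Spanning tracks have $R\ge3$, so (1) implies $n\ge96p$ when $C$ is large. Then $n/8-6p\ge n/16$, and the two lemmas give the following.

**Theorem 3.5.** *Under the assumptions of Lemma 3.4, with probability at least $1-\delta$, every $y$ with $\|y\|_1\le n/16$ equals $\sum_j\sigma_j\gamma_j(t_j)$ for some $t\in[0,T]^n$.*

## 4 Near-Tight Analysis of Memory Capacity

We now apply Theorem 3.5 to networks. **Full proofs are in Appendix B.**

### 4.1 Step Networks with Arbitrary Input Weights

**Theorem 4.1.** *Let $\varphi$ be the step function and $L=1$. Fix any input weights such that every unit is a landmark for every example. Let $a_j=\sigma_j\alpha_j$, where $\alpha_j\in[\alpha,2\alpha]$ are fixed, $\alpha>0$, and the $\sigma_j$ are independent uniform signs. Suppose that*
$$n\ge C\big(N\ln\ln N+\ln(1/\delta)\big).$$
*Then with probability at least $1-\delta$, for every $y\in\mathbb R^N$ with $\|y\|_1\le\alpha n/96$ there is a $b$ with*
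$$\max_i|f_b(x_i)-y_i|\le\tfrac12\max_j\alpha_j .$$
*In particular, the network shatters $X$. If all $\alpha_j=1$, every such integer vector $y$ is fitted exactly.*

**Proof sketch.** By the landmark property, lowering a threshold activates the examples one at a time. Interpolating linearly gives a track that moves along one coordinate at a time, and Theorem 3.5 gives an exact fractional solution. Each unit is then undecided on at most one example, so the solution can be rounded separately for each example. ∎

**Corollary 4.2.** *A step network with one output, regular weights and width $n\ge C(N\ln\ln N+\ln(1/\delta))$ shatters $X$ with probability at least $1-\delta$.*

**Remark.** The width depends on neither $d$ nor $\Delta$. A single draw of the weights serves all labelings, as multi-task bias learning requires.

### 4.2 Extension to ReLU Networks

**Theorem 4.3.** *Consider a ReLU network with $L$ outputs, regular weights and width*
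$$n\ge C\big(NL\cdot\min\{\ln N,\ \ln\ln(NL\rho)\}+\ln(1/\delta)\big).$$
*With probability at least $1-\delta$, for all $y_1,\dots,y_N\in\mathbb R^L$ with $\sum_i\|y_i\|_1\le n\Delta/(CN)$ there is a $b$ with $f_b(x_i)=y_i$ for all $i$.*

**Proof sketch.** A ReLU unit traces a track without any interpolation. At a $g$-landmark for $x_i$, a second difference in the bias isolates the response to $x_i$. Hence the rescaled tracks are spanning. ∎

**Remark.** It follows that arbitrary real labels are fitted up to one positive scale factor, so all sign labels and all argmax labels are fitted exactly. Some restriction on scale is unavoidable, because frozen weights bound the Lipschitz constant of $f_b$.

### 4.3 Lower Bounds on the Width

**Proposition 4.4.** *The following hold for all weights.*

1. *A step network that shatters $X$ has $n\ge N/\log_2(N+1)$.*
2. *If the labels attainable by a ReLU network on $X$ contain a ball, then $n\ge NL$.*
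3. *If $X$ is collinear, shattering requires $n\ge N-1$ step units or $n\ge N-2$ ReLU units, even when all weights are trained.*

Freezing the biases, and training or pruning the output weights instead, admits no width bound in terms of $N$ alone.

**Proposition 4.5.** *Let the $w_j$ be regular, and let each $b_j$ be frozen, independent of $w_j$, with density at most $\mu$. Let $X$ consist of three collinear points with spacing $\Delta$. For either activation, the probability that some output weights realize the signs $(+,-,+)$ is at most $2\mu\Delta n$.*

## 5 Future Work

The first question is whether $O(N)$ step units suffice for every data set. The second is whether suitable biases can be found in polynomial time at near-linear width, since our proof uses a fixed-point theorem. A third direction concerns recurrent networks, where changing one bias also changes the scores seen by the other units.

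## References

[1] N. Alon. Splitting necklaces. *Adv. Math.*, 1987.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[3] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. AMS*, 1986.

[4] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.

[5] E. Ben Zaken, S. Ravfogel, and Y. Goldberg. BitFit: Simple parameter-efficient fine-tuning for transformer-based masked language-models. *ACL*, 2022.

[6] A. Björner. Topological methods. In *Handbook of Combinatorics*, 1995.

[7] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

[8] S. Chaudhari and J. M. F. Moura. Bias-only training dynamics in ReLU networks. arXiv:2611.24797, 2026.

[9] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

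[10] S. Dirksen, M. Genzel, L. Jacques, and A. Stollenwerk. The separation capacity of random neural networks. *JMLR*, 2022.

[11] A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

[12] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NeurIPS*, 2002.

[13] E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.

[14] Z. Qiu, A. Adiga, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and A. Vullikanti. Efficient PAC learnability of dynamical systems over multilayer networks. *ICML*, 2024.

[15] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[16] E. Williams, A. Payeur, A. H.-W. Ryoo, T. Jiralerspong, M. G. Perich, L. Mazzucato, and G. Lajoie. Expressivity of neural networks with random weights and learned biases. *ICLR*, 2025.

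[17] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

# Appendix

## A Additional Material for Section 3

### Proof of Lemma 3.3

Write $\Phi(t)=\sum_j\eta_j(t_j)$ and $\varepsilon=1/(n+p)$. Take a finite triangulation of $\mathbb S$, the boundary of the cube, so fine that
$$|\langle u-u',\eta_j(s)\rangle|\le\varepsilon\quad\text{for all }j,s\tag{2}$$
whenever $u$ and $u'$ lie in a common simplex. For a $k$-dimensional simplex $\tau$ with barycenter $u_\tau$, define
$$I_j(\tau)=\{t\in[0,T]:\langle u_\tau,\eta_j(s)\rangle\ge-3-k\varepsilon\ \text{ for all }s\le t\},$$
$$I(\tau)=\prod_jI_j(\tau),\qquad F_\tau(t)=\sum_j\min\{1,\langle u_\tau,\eta_j(t_j)\rangle\}.$$
Each $I_j(\tau)$ is a closed interval containing $0$. On it, the $j$th summand of $F_\tau$ takes values in $[-4,1]$. If $\tau'$ is a proper face of $\tau$, then (2) gives
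$$I(\tau')\subseteq I(\tau),\qquad |F_\tau-F_{\tau'}|\le n\varepsilon\le1.\tag{3}$$

**Claim A.1.** *There is a continuous $\theta:\mathbb S\to[0,T]^n$ such that, for every $k$-simplex $\tau$ and every $u\in\tau$, we have $\theta(u)\in I(\tau)$ and $F_\tau(\theta(u))\ge m-6k$.*

We define $\theta$ by induction on $k$. At a vertex $u$, place each favorable track at a time given by Definition 3.2, and place the other tracks at time $0$. This point lies in $I(\{u\})$ and has $F_{\{u\}}\ge m$.

Let $k\ge1$, and suppose that $\theta$ is defined on all simplices of smaller dimension. Fix a $k$-simplex $\tau$. By (3), on $\partial\tau$ the map $\theta$ takes values in $I(\tau)$ and satisfies $F_\tau\circ\theta\ge m-6(k-1)-1$.

Let $t_j^*$ maximize the $j$th summand of $F_\tau$ over $I_j(\tau)$. Define a homotopy $H:\partial\tau\times[0,n]\to I(\tau)$ starting from $\theta$ as follows. During the time interval $[j-1,j]$, the $j$th coordinate moves linearly to $t_j^*$ while the other coordinates stay fixed.

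At any moment, the summands already moved are at least their original values, the moving summand has lost at most $5$, and the others are unchanged. Hence $F_\tau\circ H\ge m-6k$. Since $H(\cdot,n)$ is constant, the formula
$$\theta\big((1-r)u'+ru_\tau\big)=H(u',nr),\qquad u'\in\partial\tau,\ r\in[0,1],$$
extends $\theta$ continuously over $\tau$. Extensions to different $k$-simplices agree on their common faces. This proves the claim.

Every $u\in\mathbb S$ lies in a simplex $\tau$ of dimension at most $p-1$. By (2) and the claim,
$$\langle u,\Phi(\theta(u))\rangle\ge F_\tau(\theta(u))-1>m-6p\ge\|y\|_1\ge\langle u,y\rangle.\tag{4}$$
Extend $\theta$ continuously to $[-1,1]^p$ by $\theta(ru)=r\theta(u)$ for $r\in[0,1]$, and put $G=\Phi\circ\theta-y$.

If $G$ had no zero, then by Brouwer's theorem the map $u\mapsto-G(u)/\|G(u)\|_\infty$ would have a fixed point $u$. This point would lie in $\mathbb S$ and satisfy $\langle u,G(u)\rangle<0$, contradicting (4). Hence $G$ has a zero, which gives the required $t$. ∎

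### Proof of Lemma 3.4

For $v\in\mathbb R^p$, let $e_j(v)$ be the sign of $\langle v,\gamma_j(t)\rangle$ at the first time its absolute value reaches $2$. Set $e_j(v)=0$ if there is no such time. Put
$$Z(v)=\sum_j\sigma_je_j(v).$$
Then
$$2\,\big|\{j:\sigma_je_j(v)=1\}\big|=Z(v)+\sum_j|e_j(v)|.\tag{5}$$
Let $m(u)$ be the number of signed tracks that are favorable for $u$. We treat the two terms of the minimum in (1) separately. In both cases we may assume $n\ge2p$.

**The bound with $\ln(2T)$.** If $\sigma_je_j(u)=1$, then $\sigma_j\gamma_j$ is favorable for $u$. The tracks are spanning, so (5) gives $m(u)\ge n/4+Z(u)/2$ for $u\in\mathbb S$.

The vector $(e_j(u))_j$ is determined by which of the $2nT$ inequalities $\pm\langle u,\gamma_j(t)\rangle\ge2$, with $t\in\{1,\dots,T\}$, hold. By the standard count for halfspaces in $\mathbb R^p$, it takes at most $(2enT/p)^p$ values. For each value, Hoeffding's inequality gives $\Pr[Z\le-n/4]\le e^{-n/32}$. A union bound gives $m(u)\ge n/8$ for all $u$, with probability at least $1-\delta$, once $n\ge C(p\ln(2T)+\ln(1/\delta))$.

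**The bound with $\ln\ln(RT)$.** The objects in Steps 1–4 do not depend on the signs.

*Step 1: Checkpoints.* Let $r_*=\lceil\log_2(2R)\rceil$. On each segment of a track, running from $q$ to $q'$, mark the points
$$q+2^{-r}(q'-q),\qquad r=r_*,r_*-1,\dots,0 .$$
This gives each track an ordered list of $M=T(r_*+1)$ **checkpoints**, each of Euclidean norm at most $R$. Put
$$\Lambda=\log_2(1+2MR^2).$$
Then $\Lambda\ge2$ and $\ln\Lambda=O(\ln\ln(RT))$.

Fix $u\in\mathbb S$. Let $\mathcal L_j$ be the list of checkpoints of track $j$ up to and including the first $z$ with $|\langle u,z\rangle|\ge3$. If there is no such $z$, let $\mathcal L_j$ be the whole list. Let $\mathcal L$ be the union of these lists. Then
$$|\langle u,z\rangle|\le9\qquad\text{for all }z\in\mathcal L.\tag{6}$$
Only the last checkpoint $z=q+2^{-r}(q'-q)$ of a list needs checking. The point $q$ is the origin or an earlier checkpoint, so $|\langle u,q\rangle|<3$. If $r=r_*$, then $\|z-q\|_1\le1$. Otherwise $z=2z'-q$, where $z'$ is the preceding checkpoint. Both cases give (6).

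*Step 2: A matrix that controls all of $\mathcal L$.* Choose $z_1,\dots,z_{2p}\in\mathcal L$, with repetitions allowed, to maximize the determinant of
$$B=I+\sum_{r=1}^{2p}z_rz_r^\top .$$

**Claim A.2.** *Every $z\in\mathcal L$ satisfies $z^\top B^{-1}z\le1$.*

Put $z_0=z$, $B'=B+zz^\top$, and $\ell_r=z_r^\top B'^{-1}z_r$ for $0\le r\le2p$. Then $\sum_r\ell_r\le p$ and $\det(B'-z_rz_r^\top)=(1-\ell_r)\det B'$. By maximality, $\ell_0\le\ell_r$ for all $r$, so $\ell_0\le1/2$. The Sherman–Morrison formula gives $z^\top B^{-1}z=\ell_0/(1-\ell_0)\le1$. This proves the claim.

*Step 3: A matrix with a short description.* Choose a set $J$ of at most $2p$ tracks whose lists $\mathcal L_j$ together contain $z_1,\dots,z_{2p}$. Start with $A=I$, and scan the lists $\mathcal L_j$ for $j\in J$ in increasing order of $j$. Whenever the current checkpoint satisfies $z^\top A^{-1}z>1$, replace $A$ by $A+zz^\top$. Let $c_j$ be the number of updates made on track $j$. From now on, $A$ denotes the final matrix.

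Just after a checkpoint $z$ is processed, it satisfies $z^\top A^{-1}z\le1$, and later updates preserve this. Each update at least doubles the determinant, while
$$\det A\le(\operatorname{tr}A/p)^p\le(1+2MR^2)^p .$$
Hence $\sum_jc_j\le p\Lambda$. Combining these facts with Claim A.2 and (6), we get
$$\operatorname{tr}(A^{-1}B)\le3p,\qquad \operatorname{tr}(AB^{-1})\le p(1+\Lambda),\qquad u^\top Au\le p+81p\Lambda\le82p\Lambda.\tag{7}$$

The matrix $A$ can be recovered from $J$ and $(c_j)_{j\in J}$ without knowing $u$. To do so, repeat the scan on the full checkpoint lists, and leave track $j$ as soon as $c_j$ updates have been made on it. Therefore the set $\mathcal A$ of matrices that arise as $u$ ranges over $\mathbb S$ satisfies
$$|\mathcal A|\le\Big(\frac{en}{2p}\Big)^{2p}\binom{\lfloor p\Lambda\rfloor+2p}{2p}\le\Big(\frac{4n\Lambda}{p}\Big)^{2p}.\tag{8}$$

*Step 4: Two Gaussian measures.* Let
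$$P_A=\mathcal N(0,\Lambda A^{-1}),\qquad Q_u=\mathcal N\big(u,(5\Lambda B)^{-1}\big).$$
The eigenvalues of $A^{-1}B$ are positive, so (7) and the AM–GM inequality give $\det(A^{-1}B)\le3^p$. The formula for the relative entropy of Gaussians then yields
$$\begin{aligned}\mathrm{KL}(Q_u\|P_A)&=\frac12\Big[\frac{\operatorname{tr}(AB^{-1})}{5\Lambda^2}+\frac{u^\top Au}{\Lambda}-p+\ln\det(5\Lambda^2A^{-1}B)\Big]\\&\le41p+p\ln(4\Lambda).\end{aligned}\tag{9}$$

Call track $j$ **stable** for $v$ if $|\langle v-u,z\rangle|\le1$ for all $z\in\mathcal L_j$. Let $W(v)$ be the number of tracks that are not stable. Under $Q_u$, each $\langle v-u,z\rangle$ is a centered Gaussian with variance at most $1/(5\Lambda)$, by Claim A.2. Since $2M\le2^\Lambda$ and $\Lambda\ge2$,
$$\mathbb E_{Q_u}W\le n\cdot2Me^{-5\Lambda/2}\le n/32.\tag{10}$$

*Step 5: From $v$ back to $u$.* Let track $j$ be stable for $v$. By linearity, $|\langle v-u,\gamma_j(t)\rangle|\le1$ along the whole part of the track that ends at the last checkpoint of $\mathcal L_j$.

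If the track reaches absolute value $3$ under $u$, then it reaches absolute value $2$ under $v$ within this part, so $e_j(v)\ne0$. Otherwise this part is the entire track. In both cases, if $\sigma_je_j(v)=1$, then at the time $t$ that defines $e_j(v)$,
$$\langle u,\sigma_j\gamma_j(t)\rangle\ge1\qquad\text{and}\qquad\langle u,\sigma_j\gamma_j(s)\rangle\ge-3\ \text{ for all }s\le t .$$
Thus $\sigma_j\gamma_j$ is favorable for $u$.

It follows that $|\{j:\sigma_je_j(v)=1\}|\le m(u)+W(v)$ and $\sum_j|e_j(v)|\ge n/2-W(v)$. By (5) and (10),
$$\mathbb E_{Q_u}Z\le2m(u)+3\,\mathbb E_{Q_u}W-\frac n2\le2m(u)-\frac{13n}{32}.\tag{11}$$

*Step 6: Change of measure.* For each fixed $v$, we have $\mathbb E_\sigma e^{-Z(v)/8}\le e^{n/128}$. By Markov's inequality, with probability at least $1-\delta$ over the signs,
$$\sum_{A\in\mathcal A}\mathbb E_{P_A}e^{-Z/8}\le|\mathcal A|\,e^{n/128}/\delta .$$
Assume this event. The Donsker–Varadhan inequality states that $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^h$ for bounded measurable $h$. Together with (8) and (9), it gives, for every $u\in\mathbb S$,
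$$-\mathbb E_{Q_u}Z\le\frac n{16}+8\Big(41p+p\ln(4\Lambda)+2p\ln\frac{4n\Lambda}{p}+\ln\frac1\delta\Big).$$
The right side is at most $5n/32$ once $n\ge C(p\ln\Lambda+\ln(1/\delta))$. Then (11) gives $m(u)\ge n/8$. ∎

## B Additional Material for Section 4

### Proof of Theorem 4.1

*The fractional solution.* For unit $j$ and $t\in\{0,\dots,N\}$, let $\chi_j(t)\in\{0,1\}^N$ be the indicator of the $t$ examples with the highest scores. By the landmark property, each $\chi_j(t)$ is the response of unit $j$ for some bias, and consecutive vectors differ in exactly one coordinate.

Extend $\chi_j$ linearly between integers, and put
$$\gamma_j=(6\alpha_j/\alpha)\,\chi_j .$$
These are tracks with $p=T=N$ and $R=12N$.

Given $u\in\mathbb S$, choose $i$ with $|u_i|=1$. On the segment that activates $x_i$, the value $\langle u,\gamma_j\rangle$ changes by at least $6$. Its absolute value is therefore at least $3$ at one end of that segment. So the tracks are spanning.

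Since $\ln\ln(12N^2)=O(\ln\ln N)$, Theorem 3.5 applies. We use it with the target $6y/\alpha$. With probability at least $1-\delta$, for every $y$ with $\|y\|_1\le\alpha n/96$ there are times $t_j\in[0,N]$ with
$$\sum_ja_j\chi_j(t_j)=y .$$

*Rounding.* If $t_j$ is not an integer, then $\chi_j(t_j)$ has exactly one fractional coordinate $i$. Call unit $j$ **contested** for $x_i$. Rounding $t_j$ up or down changes only coordinate $i$ of the sum.

Let $\beta=\frac12\max_j\alpha_j$. For each $i$, round the units contested for $x_i$ one at a time, starting from error $0$. Suppose the current error in coordinate $i$ lies in $[-\beta,\beta]$. The two ways to round the next unit give errors on opposite sides of the current error, at distance $\alpha_j\le2\beta$ from each other. At least one of them lies in $[-\beta,\beta]$, and we choose it.

At the end, all times are integers and correspond to actual biases, and all errors are at most $\beta$.

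*Consequences.* For shattering, take $y\in\{\pm2\alpha\}^N$. This is allowed because $n\ge192N$ for large $C$, and the signs are correct because $\beta\le\alpha$. If all $\alpha_j=1$ and $y$ is an integer vector, each error is an integer of absolute value at most $1/2$, and hence zero. ∎

### Proof of Corollary 4.2

By regularity, the scores at each unit are almost surely distinct. Also $\Pr[1/8\le|a_j|\le2]\ge1/2$. Hence some $\alpha\in\{1/8,1/4,1/2,1\}$ satisfies $\Pr[\alpha\le|a_j|\le2\alpha]\ge1/8$.

By Hoeffding's inequality, at least $n/16$ units have $|a_j|\in[\alpha,2\alpha]$, except with probability $e^{-n/128}\le\delta/2$. Switch off all other units. Conditionally on all $w_j$ and $|a_j|$, the signs are independent and uniform. Now apply Theorem 4.1 with $\delta/2$. ∎

### Proof of Theorem 4.3

Put $g=\Delta/(16N)$ and $D=8\sqrt N\operatorname{diam}(X)$.

*Selecting units.* Keep unit $j$ if $\max_is_{ji}-\min_is_{ji}\le D$ and $\|a_j\|_1\le16L$. Switch off all other units.

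The first condition fails with probability at most
$$\sum_i\Pr\big[|\langle w_j,x_i-x_1\rangle|>D/2\big]\le1/16,$$
by Chebyshev's inequality. The second fails with probability at most $1/16$, by Markov's inequality. So each unit is kept with probability at least $7/8$. The number $n'$ of kept units is at least $n/2$, except with probability $e^{-n/4}\le\delta/3$. We condition on the set of kept units, which are then i.i.d.

For $\zeta\in\mathbb R^L$ with $\|\zeta\|_\infty=1$, say that unit $j$ **serves** $(i,\zeta)$ if it is a $g$-landmark for $x_i$ and $|\langle\zeta,a_j\rangle|\ge1/16$. By regularity, an unconditioned unit fails to serve a given pair with probability at most $2Ng/\Delta+1/8=1/4$. A kept unit therefore serves it with probability at least $5/7$.

For fixed $i$, these events are unions of two halfspaces in $a_j$, intersected with a fixed event. They form a class of VC dimension $O(L)$. For a class of VC dimension $V$, a sample of size $C(V+\ln(1/\delta'))$ estimates all probabilities to within $1/7$, with probability at least $1-\delta'$ [15, Theorem 6.8]. Apply this for each $i$ with $\delta'=\delta/(3N)$. Except with probability $\delta/3$, every pair $(i,\zeta)$ is served by at least $n'/2$ kept units.

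Now replace each $a_j$ by $\sigma_ja_j$, with fresh independent uniform signs. This changes neither the law of the network nor which units are kept or serve a pair. We condition on the $w_j$ and $a_j$, so that only the signs remain random.

*The tracks.* For a kept unit $j$, let its bias $b$ decrease from $\max_is_{ji}+g$ to $\min_is_{ji}-g$, and consider
$$\frac{192}{g}\,\big(a_j\,\varphi(s_{ji}-b)\big)_{i=1}^N\in\mathbb R^{NL}.$$
This path starts at $0$ and is affine between consecutive scores. After reparametrization, and padding with constant segments if necessary, it is a track $\gamma_j$ with
$$p=NL,\qquad T=N+1,\qquad R=3072\,NL\,(1+D/g).$$
Since $D/g=128N^{3/2}\rho$, we have $\ln\ln(RT)=O(\ln\ln(NL\rho))$.

Let $u=(u_1,\dots,u_N)\in\mathbb S$, with blocks $u_i\in\mathbb R^L$. Choose $i$ with $\|u_i\|_\infty=1$, and let unit $j$ serve $(i,u_i)$. Put
$$\psi(b)=\frac{192}g\sum_{i'}\langle u_{i'},a_j\rangle\,\varphi(s_{ji'}-b).$$
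Since $j$ is a $g$-landmark for $x_i$, all terms with $i'\ne i$ are affine on $[s_{ji}-g,s_{ji}+g]$. Therefore
$$|\psi(s_{ji}-g)-2\psi(s_{ji})+\psi(s_{ji}+g)|=192\,|\langle u_i,a_j\rangle|\ge12 .$$
One of these three values of $\psi$ has absolute value at least $3$. So the tracks of the kept units are spanning.

By Theorem 3.5, except with probability $\delta/3$, the signed sum of these tracks covers the $\ell_1$ ball of radius $n'/16$. Undoing the scaling, the network attains all labels with
$$\sum_i\|y_i\|_1\le\frac{n'g}{16\cdot192}.$$
This radius is at least $n\Delta/(CN)$. ∎

### Proof of Proposition 4.4

(1) A step unit has at most $N+1$ different responses on $X$, so shattering requires $(N+1)^n\ge2^N$.

(2) The map $b\mapsto(f_b(x_i))_i$ is Lipschitz from $\mathbb R^n$ to $\mathbb R^{NL}$. If $n<NL$, its image has Lebesgue measure zero.

(3) Give the points alternating labels along their line. A step unit changes its value at most once along the line, and some unit must change between each two consecutive points. Hence $n\ge N-1$.

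A ReLU network restricted to the line is continuous and has at most $n+1$ affine pieces. It must alternately rise and fall over the $N-1$ gaps between the points. It therefore has $N-1$ pieces whose slopes alternate in sign, so $n\ge N-2$. ∎

### Proof of Proposition 4.5

Let $\theta$ be the unit direction of the line. The scores at unit $j$ span an interval of length $2\Delta|\langle w_j,\theta\rangle|$. The bias $b_j$ lies in this interval with probability at most $2\mu\Delta\,\mathbb E|\langle w_j,\theta\rangle|\le2\mu\Delta$.

If this happens for no unit, then every unit is affine on the segment containing $X$. So is every linear combination of the units, and an affine function cannot have the signs $(+,-,+)$. A union bound over the $n$ units finishes the proof. ∎
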